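\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tc}{\tau_{\rm c}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\tave}{t_{\rm ave}}
\newcommand{\tcor}{t_{\rm cor}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\tuni}{t_{\rm uni}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The second eigenvalue and the relaxation times in smooth ensembles of random Markov matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalues of a non-reversible Markov matrix of dimension $d$ can underestimate its relaxation time by a factor of order $d$. It is proven that this behaviour is exceptional. The matrix is obtained by normalising random weights on the edges of an arbitrary strongly connected aperiodic directed graph, and the only assumption is that the logarithm of each weight has conditional density at most $1/\eps$. This covers the uniform ensemble on the graph, and also random relative perturbations of size $\eps$ of any given matrix on it. Let $\nu$ be the second largest eigenvalue, $\tc=-1/\log|\nu|$, $\pmin$ the smallest stationary probability, and $T=1+\tc\log[d(2+\tc)/(\eps\delta\pmin)]$. With probability at least $1-\delta$, the correlations of all observables decay within time $O(T)$, the mixing time is $O(T\log\log(T+2))$, and the uniform mixing time is $O(T\log(1/\pmin))$. Examples with $\eps=1/d$ show that the first bound is sharp, and that the additional factors in the other two are necessary up to logarithms of lower order. When the parameters are polynomial in $d$ and the stationary distribution is spread out, the entropy growth rate $h$ satisfies $h\,(\tc+1/\log d)\ge{\rm const}$.
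\end{abstract}

\section{Introduction}

A Markov model of a physical process or of an information source consists of a set of $d$ states and a matrix of transition probabilities,
\[
 M_{ij}\ge0,\qquad \sum_{j=1}^d M_{ij}=1 .
\]
The model usually dictates which transitions are possible, whereas their probabilities are known only to some precision. In the Markov approximation of a dynamical system, for example, a cell of the phase space leads only to the few cells that meet its image. It is therefore natural to fix the directed graph of possible transitions and to ask how a typical Markov matrix on this graph behaves.

The speed of relaxation is commonly read off from the second largest eigenvalue $\nu$, through the correlation decay time $\tc=-1/\log|\nu|$. For a fixed matrix this gives the right rate as time tends to infinity. For large $d$ one also needs to know when that regime begins. If the chain is reversible, it is close to equilibrium after $O(1+\tc\log(1/\pmin))$ steps, where $\pmin$ is the smallest stationary probability \cite{LP}. Without reversibility this fails badly. There are chains with uniform stationary distribution and $\nu=0$ that need order $d$ steps to mix \cite{Jerison}, and such chains can have bottlenecks of relative size $d^{-1/2}$ \cite{MS}. Similar discrepancies have been discussed for open many-body systems \cite{MoriShirai}.

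Here it is shown that a very small amount of randomness in the existing transition probabilities restores the link between the spectrum and relaxation. Take any strongly connected aperiodic graph. Put random weights on its edges, such that the logarithm of each weight has conditional density at most $1/\eps$, and normalise the rows. Set
\begin{equation}\label{eq:T}
 L=\log\frac{d\,(2+\tc)}{\eps\,\delta\,\pmin},\qquad T=1+\tc L .
\end{equation}
We prove that, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
 \tave,\ \tcor\le CT,\qquad \tmix\le CT\log\log(T+2),\qquad \tuni\le CT\log\frac1{\pmin},
\end{equation}
where $C$ is an absolute constant. The four quantities are the times needed for the convergence of time averages, the decay of all correlations, mixing in total variation, and uniform mixing. The last three are always at least $\tc\log2$, so $\nu$ determines them up to logarithmic factors. Nothing is assumed about the degrees or the geometry of the graph. The noise enters only through $\log(1/\eps)$, so it may be as small as any inverse power of $d$.

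The bounds on $\tave$ and $\tcor$ are sharp. The factor $\log\log T$ looks like a defect of the proof, but it is not. We construct ensembles in which it is attained up to a lower order factor, and likewise for the second logarithm in the bound on $\tuni$. We also obtain a lower bound on the Cheeger constant in terms of the eigenvalue gap. Under polynomial bounds on the parameters, we obtain an inequality between $\tc$ and the entropy growth rate $h$.

The starting point of this work is the paper of Horvat \cite{Horvat} on the uniform ensemble on the complete graph; see also \cite{Chafai,BCC}. It uses $\tc$ as the correlation time, finds $h\tc\sim1/2$ heuristically and numerically, and points to the unexplained connection between these two quantities. For arbitrary non-reversible chains, the bounds in terms of eigenvalues necessarily lose a power of $d$ \cite{Jerison,MS}. For this reason the theory has replaced eigenvalues by singular values \cite{Fill,Paulin,Chatterjee}. Lower bounds on $|\nu|$ for directed graphs are known for almost normal graphs \cite{Parzanchevski} and for particular random graph models \cite{CosteZhu,BordenaveZhu}.

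The closest results in spirit come from the smoothed analysis of non-normal matrices. Gaussian noise added to all entries makes the eigenvectors polynomially well conditioned \cite{BGKS}. Noise on $d\,{\rm polylog}\,d$ randomly placed entries gives a quasi-polynomial bound \cite{SSZ}. These perturbations leave both the graph and the set of Markov matrices. Noise on the existing entries has no such effect in general, as a nilpotent Jordan block shows, and our examples rule out polynomial conditioning even for Markov matrices. We therefore use the randomness to control only the \emph{round trips} $a\to b\to a$ of the chain. Information about one-way journeys is then recovered from positivity and from an entropy inequality.

\section{Preliminaries}

Let $\Gamma$ be a strongly connected directed graph on $\{1,\dots,d\}$, with $d\ge2$ and loops allowed. Let $w_{ij}$ be positive random weights on its edges, put $w_{ij}=0$ elsewhere, and define
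\[
 M_{ij}=\frac{w_{ij}}{W_i},\qquad W_i=\sum_j w_{ij}.
\]
For $0<\eps\le1$ we call the ensemble \emph{$\eps$-smooth} if, for each edge, the conditional law of $\log w_{ij}$ given all other weights has a density bounded by $1/\eps$. There are two basic examples.
\begin{itemize}
\item Independent standard exponential weights give the uniform, or maximal entropy, measure on the Markov matrices supported by $\Gamma$. It is $1$-smooth. For the complete graph with loops it is the ensemble of \cite{Horvat}.
\item For an irreducible Markov matrix $P$, take $w_{ij}=P_{ij}e^{\eps\xi_{ij}}$ with $\xi_{ij}$ independent and uniform on $[0,1]$. This ensemble is $\eps$-smooth and satisfies $e^{-\eps}P_{ij}\le M_{ij}\le e^{\eps}P_{ij}$. We call it the \emph{$\eps$-perturbation} of $P$.
\end{itemize}
From now on an $\eps$-smooth ensemble and a number $\delta\in(0,1)$ are fixed. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

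We write $(X_t)$ for the chain, $\pi$ for its stationary distribution, $\Pi=\one\pi^T$, and $\Lambda$ for the spectrum of $M$. The eigenvalue $1$ is simple, and we put
\[
 |\nu|=\max_{\lambda\in\Lambda\setminus\{1\}}|\lambda|,\qquad
 \gamma=\min_{\lambda\in\Lambda\setminus\{1\}}|1-\lambda|\in(0,2].
\]
If $\Gamma$ is aperiodic then $\tc<\infty$, with the convention $\tc=0$ for $\nu=0$. The norm of $L^p(\pi)$ and the corresponding operator norm are denoted by $\|\cdot\|_p$. The matrix $M$ is a contraction in all these norms. A matrix $K$ with entries $k_{ab}\pi_b$ satisfies
\begin{equation}\label{eq:schur}
 \|K\|_\infty=\max_a\sum_b\pi_b|k_{ab}|,\qquad
 \|K\|_1=\max_a\sum_b\pi_b|k_{ba}|,\qquad
 \|K\|_2^2\le\|K\|_1\|K\|_\infty .
\end{equation}

The resolvent $R(\lambda)=(\lambda-M)^{-1}$ has near $\lambda=1$ the expansion $R=\Pi/(\lambda-1)+Z+O(\lambda-1)$. Here $Z$ is the fundamental matrix, which satisfies
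\[
 (I-M)Z=Z(I-M)=I-\Pi,\qquad Z\one=0,\qquad \pi^TZ=0 .
\]
For $a\ne b$ we have $Z_{ab}=(MZ)_{ab}-\pi_b$, so the largest entry of the $b$-th column is $Z_{bb}$. It is nonnegative, because the column has mean zero. Since the rows of $Z$ sum to zero, we get the crude bound
\begin{equation}\label{eq:Zcrude}
 \|Z\|_\infty=2\max_a\sum_b\max(Z_{ab},0)\le2\tr Z\le \frac{2d}{\gamma}.
\end{equation}

A single entry $R_{ab}$ can be very large even far from the spectrum. The next statement says that the round trip $R_{ab}R_{ba}$ cannot. It is the only place where the randomness of $M$ is used.

\begin{proposition}\label{prop:trip}
There is an event $\cE$ of probability at least $1-\delta$ on which the following holds. If $0<\rho\le1$, $|\lambda_0|\le3$, and $\lambda_0$ has distance at least $\rho$ from $\Lambda\cup\{0\}$, then for all $a,b$
\[
 |R_{ab}(\lambda_0)R_{ba}(\lambda_0)|+|R'_{ab}(\lambda_0)R_{ba}(\lambda_0)|\le N^C,
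 \qquad N=\frac{2d}{\eps\delta\gamma\rho}.
\]
\end{proposition}

\begin{proof}
We begin with a fractional moment estimate of the kind used in localization theory \cite{AM}. Let $\chi_0=\det(\lambda-M)$. Let $\chi_a$ be the same determinant with row and column $a$ removed, so that $R_{aa}=\chi_a/\chi_0$. Put $\partial_{ij}=w_{ij}\,\partial/\partial w_{ij}$ and
\[
 \Delta(\lambda)=1+\sum_{a=0}^d\sum_{i,j}\left|\frac{\partial_{ij}\chi_a}{\chi_a}\right| .
\]
For almost every $\lambda$ the denominators are almost surely nonzero. Fix such a $\lambda$, and condition on all weights except $w=w_{ij}$. Then $W_i\chi_a=Aw+B$ with constants $A,B$, and
\[
 \frac{\partial_{ij}\chi_a}{\chi_a}=\frac{Aw}{Aw+B}-M_{ij}.
\]
If the first term exceeds $s\ge2$ in modulus, then $|B|/(|A|w)\in(1-1/s,1+1/s)$. This confines $\log w$ to an interval of length at most $3/s$, which has probability at most $3/(\eps s)$. Hence $\E\,\Delta(\lambda)^{1/2}\le Cd^3/\eps$. By Markov's inequality the event $\cE$ on which
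\begin{equation}\label{eq:event}
 \int_{|\lambda|\le4}\Delta(\lambda)^{1/2}\,{\rm d}^2\lambda\le\frac{Cd^3}{\eps\delta}
\end{equation}
has probability at least $1-\delta$.

The derivatives $\partial_{ij}$ preserve the row sums, and we need derivatives that rescale a row. Let $E_i$ be the projection on the $i$-th coordinate. From $\partial_{ij}M_{ik}=M_{ij}(I_{jk}-M_{ik})$ we get
\[
 \sum_i\partial_{ij}M=(ME_j-E_jM)+\sum_i(I-M)_{ij}\,E_iM .
\]
Let $\Psi$ be a differentiable function of a matrix which is invariant under conjugation by diagonal matrices. Let $y_i$ be its derivative at $M$ in the direction $E_iM$. The commutator does not contribute, so $\sum_i\partial_{ij}\Psi=(y^T(I-M))_j$. Since $y^T=y^T(I-M)Z+(y^T\one)\pi^T$, the bound \eqref{eq:Zcrude} gives
\begin{equation}\label{eq:flow}
 \sum_i|y_i|\le\frac{2d}{\gamma}\sum_{i,j}|\partial_{ij}\Psi|+\Big|\sum_iy_i\Big| .
\end{equation}
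For $\Psi=\chi_0$ we have $y_i=-\chi_0(MR)_{ii}$. For $\Psi=R_{aa}$ we have $y_b=R_{ab}(MR)_{ba}$. Using $MR=\lambda R-I$ and $R^2=-R'$, we obtain from \eqref{eq:flow}
\begin{align}
 |\lambda R_{aa}-1|&\le\frac{2d}{\gamma}\,\Delta+|\tr MR|,\label{eq:diag}\\
 |R_{ab}(\lambda R_{ba}-I_{ba})|&\le\frac{2d}{\gamma}\,|R_{aa}|\,\Delta+|\lambda R'_{aa}+R_{aa}| .\label{eq:offdiag}
\end{align}

Let $D_k$ be the disc of radius $2^{-k}\rho$ around $\lambda_0$. Suppose that $F$ is analytic on $D_k$, $k\le 3$, and $|F|\le N^C\Delta$ almost everywhere there. Since $|F|^{1/2}$ is subharmonic, \eqref{eq:event} then gives $|F|\le N^C$ on $D_{k+1}$.

On $D_1$ we have $|\lambda|\ge\rho/2$, and summing over the eigenvalues gives $|\tr MR|\le2d/\rho$. So \eqref{eq:diag} yields $|R_{aa}|\le N^C$ on $D_2$. Cauchy's estimate gives $|R'_{aa}|\le N^C$ on $D_3$. Now \eqref{eq:offdiag} yields $|R_{ab}R_{ba}|\le N^C$ on $D_4$.

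Finally, $R_{ab}$ is a nonzero rational function with at most $2d$ zeros and poles. Thus $R'_{ab}/R_{ab}$ is a sum of at most $2d$ terms $\pm1/(\lambda-\zeta)$, and the mean of its modulus over $D_4$ is at most $Cd/\rho$. The mean value property of the analytic function $R'_{ab}R_{ba}=(R'_{ab}/R_{ab})\,R_{ab}R_{ba}$ completes the proof.
\end{proof}

All upper bounds below hold simultaneously on the event $\cE$.

\section{The time averages and bottlenecks of the random Markov matrices}

The weakest form of relaxation is the convergence of time averages. It is measured by
\[
 \tave=\min\Big\{t\ge1:\ \Big\|\frac1t\sum_{s<t}M^s-\Pi\Big\|_\infty\le\frac12\Big\}.
\]
Two related quantities are the Cheeger constant and the singular value gap of \cite{Chatterjee},
\[
 \Phi=\min_{0<\pi(A)\le1/2}\frac{1}{\pi(A)}\sum_{a\in A,\,b\notin A}\pi_aM_{ab},\qquad
 \gamma_{\rm s}=\frac1{\|Z\|_2}.
\]
All three are controlled by norms of $Z$; compare \cite{ALW}. Only the eigenvalues near $1$ matter for them, and $\Gamma$ may be periodic.

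\begin{theorem}\label{thm:ave}
Let $L'=\log[2d/(\eps\delta\gamma\pmin)]$. On the event $\cE$,
\[
 \frac1\gamma\le\tave\le\frac{CL'}{\gamma},\qquad
 \Phi\ge\frac{c\gamma}{L'},\qquad
 \frac{c\gamma}{L'}\le\gamma_{\rm s}\le\gamma .
\]
\end{theorem}

When the parameters are polynomial in $d$, the factor $d$ in the worst-case inequality of Mehta and Schulman \cite{MS} is thus replaced by $\log d$.

\begin{proof}
Put $\alpha_{ab}=Z_{ab}/\pi_b$. We first show that a one-sided bound suffices:
\begin{equation}\label{eq:onesided}
 2\alpha_{ab}+\alpha_{ba}\ge-A\ \text{ for all }a,b
 \quad\Longrightarrow\quad \|Z\|_p\le2A\ \text{ for }p=1,2,\infty .
\end{equation}
Fix $a$. As functions of $b$, both $2\alpha_{ab}+\alpha_{ba}$ and $\alpha_{ab}+2\alpha_{ba}$ have mean zero under $\pi$ and are at least $-A$. Their $L^1(\pi)$ norms are therefore at most $2A$. Solving for $\alpha_{ab}$ and $\alpha_{ba}$ gives the same bound for these two functions, and \eqref{eq:schur} applies.

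Now fix $a,b$ and let $U=R_{ab}/\pi_b$ and $V=R_{ba}/\pi_a$. With $x=\lambda-1$ we have $U=x^{-1}+\alpha_{ab}+O(x)$ and $V=x^{-1}+\alpha_{ba}+O(x)$. Hence
\begin{equation}\label{eq:polar}
 \begin{aligned}
 F&:=-U'V=x^{-3}+\alpha_{ba}x^{-2}+\kappa x^{-1}+O(1),\\
 \tilde F&:=-UV'=x^{-3}+\alpha_{ab}x^{-2}-\kappa x^{-1}+O(1),
 \end{aligned}
\end{equation}
where $\kappa$ is the difference of the linear coefficients of $V$ and $U$. We know nothing about $\kappa$, but it occurs with opposite signs. Both $F$ and $\tilde F$ are power series in $1/\lambda$ with nonnegative coefficients. In particular $(-1)^kF^{(k)}\ge0$ and $(-1)^k\tilde F^{(k)}\ge0$ for $\lambda>1$.

Let $\sigma=\gamma/8$. The circle $|\lambda-1-\sigma|=2\sigma$ encloses no eigenvalue except $1$, and it has distance at least $\sigma$ from $\Lambda\cup\{0\}$. By proposition \ref{prop:trip}, $|F|$ and $|\tilde F|$ are at most $e^{CL'}$ on it. By the residue theorem, the $k$-th Taylor coefficient of either function at $1+\sigma$ differs from that of its principal part in \eqref{eq:polar} by at most $e^{CL'}(2\sigma)^{-k}$. Take $n=\lceil C'L'\rceil$ with $C'$ a large constant. Use $k=n-1$ for $F$ and $k=2n-1$ for $\tilde F$, and multiply by $(-1)^k\sigma^{k+1}$. Positivity gives
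\[
 \binom{n+1}{2}\frac1{\sigma^2}+\frac{n\alpha_{ba}}{\sigma}+\kappa\ge-1,\qquad
 \binom{2n+1}{2}\frac1{\sigma^2}+\frac{2n\alpha_{ab}}{\sigma}-\kappa\ge-1 .
\]
In the sum $\kappa$ cancels, and we find $2\alpha_{ab}+\alpha_{ba}\ge-5n/\sigma$. By \eqref{eq:onesided}, $\|Z\|_p\le CL'/\gamma$ for $p=1,2,\infty$.

The case $p=2$ is the lower bound on $\gamma_{\rm s}$. The identity $\sum_{s<t}(M^s-\Pi)=(I-M^t)Z$ gives $\tave\le\lceil4\|Z\|_\infty\rceil$. For a set $A$ with $\pi(A)\le1/2$ we have
\[
 \pi(A)\le\|1_A-\pi(A)\|_1=\|Z(I-M)1_A\|_1\le2\|Z\|_1\sum_{a\in A,\,b\notin A}\pi_aM_{ab},
\]
which is the bound on $\Phi$. The two remaining inequalities follow by testing on an eigenvector with $|1-\lambda|=\gamma$, since $|t^{-1}\sum_{s<t}\lambda^s-1|\le\gamma t/2$.
\end{proof}

In the rest of the paper $\Gamma$ is aperiodic, and $L$ and $T$ are given by \eqref{eq:T}. The same argument, with a contour around the whole non-trivial spectrum, describes the duration of a round trip.

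\begin{lemma}\label{lem:time}
On $\cE$ there is an integer $t_0$ with $T\le t_0\le CT$ such that $\|Z\|_p\le5t_0$ for $p=1,2,\infty$, and
\begin{equation}\label{eq:flat}
 \left|\sum_{s=0}^t\frac{(M^s)_{ab}(M^{t-s})_{ba}}{\pi_a\pi_b}-(t+1+\alpha_{ab}+\alpha_{ba})\right|\le\frac12
\end{equation}
for all $a,b$ and all $t\ge t_0$. In particular $\tave\le CT$.
\end{lemma}

\begin{proof}
Let $r_0=e^{-L/(2T)}$. Since $T/L=\tc+1/L$, we have $|\nu|\le r_0^2$, $r_0\ge e^{-L/2}$ and $\gamma\ge1-r_0\ge e^{-L}$. The circle $|\lambda|=r_0$ thus has distance at least $e^{-2L}$ from $\Lambda\cup\{0\}$. By proposition \ref{prop:trip}, the functions $F$, $\tilde F$ and $\lambda UV$ are bounded by $e^{CL}$ on it.

For each of these functions $G$, the coefficient of $\lambda^{-t-1}$ in the expansion at infinity differs from the residue of $\lambda^tG$ at $1$ by at most $e^{CL}r_0^t$. This error is at most $1/2$ for $t\ge t_0:=\lceil C'T\rceil$, with $C'$ a large constant. For $G=\lambda UV$ we obtain \eqref{eq:flat}. For $G=F$ with $t=t_0$, and $G=\tilde F$ with $t=2t_0$, positivity gives
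\[
 \binom{t_0}{2}+t_0\alpha_{ba}+\kappa\ge-\frac12,\qquad
 \binom{2t_0}{2}+2t_0\alpha_{ab}-\kappa\ge-\frac12 .
\]
Hence $2\alpha_{ab}+\alpha_{ba}\ge-5t_0/2$, and \eqref{eq:onesided} applies.
\end{proof}

\section{The correlation decay in the smooth ensembles}

For two real observables $f,g$ let $C_{f,g}(t)$ be the covariance of $f(X_0)$ and $g(X_t)$ in the stationary chain, and let $\sigma_f,\sigma_g$ be their standard deviations. The first time at which $|C_{f,g}(t)|\le\sigma_f\sigma_g/2$ for all observables is
\[
 \tcor=\min\{t:\ \|M^t-\Pi\|_2\le1/2\}.
\]
Since $|\nu|^t\le\|M^t-\Pi\|_2$, it is at least $\tc\log2$.

\begin{theorem}\label{thm:cor}
Let $\Gamma$ be aperiodic. On the event $\cE$ we have $\tcor\le CT$. Consequently, for all $f,g$ and $t\ge0$,
\[
 |C_{f,g}(t)|\le2\,e^{-ct/T}\sigma_f\sigma_g .
\]
\end{theorem}

Time averages already converge on the scale $T$, so what remains is to exclude almost periodic behaviour. For this we observe the chain after a geometrically distributed time. Put
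\[
 \eta=10^{-2},\qquad S=10^6t_0,\qquad r=1-1/S,\qquad
 \mu_{ab}(s)=\frac{r^s(M^s)_{ab}}{S\,\pi_b}\quad(s\ge0).
\]
For $|\omega|=1$ let $\hat\mu_{ab}(\omega)=\sum_s\mu_{ab}(s)\omega^s$, and let $m_{ab}=\hat\mu_{ab}(1)$. The matrix $K_\omega=S^{-1}(I-r\omega M)^{-1}$ has entries $\hat\mu_{ab}(\omega)\pi_b$. It is a contraction and satisfies
\begin{equation}\label{eq:K}
 I-K_\omega=(S-1)\,K_\omega(I-\omega M).
\end{equation}
In particular $K_1-\Pi=(I-K_1)Z/(S-1)$, which has norm at most $2\cdot10^{-5}$ for $p=1,\infty$. By \eqref{eq:schur} and lemma \ref{lem:time}, the symmetric quantity
\[
 e_{ab}=|m_{ab}-1|+|m_{ba}-1|+\frac{|\alpha_{ab}|+|\alpha_{ba}|+t_0}{S}
\]
therefore obeys
\begin{equation}\label{eq:good}
 \sum_b\pi_be_{ab}\le\eta^2\qquad\text{for every }a .
\end{equation}
We call a pair $(a,b)$ \emph{good} if $e_{ab}\le\eta$. For each $a$, the states $b$ that do not form a good pair with it have total probability at most $\eta$. In terms of the probability distribution $q(t)=S^{-2}(t+1)r^t$, the estimate \eqref{eq:flat} implies
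\begin{equation}\label{eq:conv}
 |(\mu_{ab}*\mu_{ba})(t)-q(t)|\le e_{ab}\,\frac{r^t}{S}\qquad(t\ge t_0).
\end{equation}

\begin{proof}[Proof of theorem \ref{thm:cor}]
We claim that
\begin{equation}\label{eq:resolv}
 \|f\|_2\le4S\,\|(I-\omega M)f\|_2\qquad\text{whenever }|\omega|=1\text{ and }\Pi f=0 .
\end{equation}
For $|1-\omega|\le1/(10t_0)$ this follows from $\|(I-M)f\|_2\ge\|f\|_2/(5t_0)$. So let $|1-\omega|>1/(10t_0)$. As $|1-r\omega|\ge|1-\omega|/2$, we then have $|\hat q(\omega)|=|S(1-r\omega)|^{-2}\le\eta$.

Let $(a,b)$ be good. The mass of $q$ below $t_0$ is at most $(t_0/S)^2\le\eta$. By \eqref{eq:conv}, the positive part of $q-\mu_{ab}*\mu_{ba}$ thus has mass at most $2\eta$. The convolution has total mass $m_{ab}m_{ba}\le1+2\eta$, so its $\ell^1$ distance from $q$ is at most $6\eta$. It follows that
\[
 |\hat\mu_{ab}(\omega)\,\hat\mu_{ba}(\omega)|\le7\eta .
\]
In other words, the frequency $\omega$ is damped in at least one of the two directions. Hence $|\hat\mu_{ab}(\omega)|+|\hat\mu_{ba}(\omega)|$ is at most $1+e_{ab}+\sqrt{7\eta}$ for good pairs, and at most $2+e_{ab}$ for all pairs. By \eqref{eq:good}, its mean over $b$ is less than $3/2$ for every $a$. Therefore
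\[
 |\langle f,K_\omega f\rangle_\pi|
 \le\frac12\sum_a\pi_a|f_a|^2\sum_b\pi_b\big(|\hat\mu_{ab}(\omega)|+|\hat\mu_{ba}(\omega)|\big)
 \le\frac34\|f\|_2^2 .
\]
This gives $\|(I-K_\omega)f\|_2\ge\|f\|_2/4$, and \eqref{eq:K} proves the claim.

We pass from \eqref{eq:resolv} to the powers of $M$ by the usual argument of Gearhart--Pr\"uss type; compare \cite{Wei}. Let $\Pi f=0$, let $t$ be even, and put $b_k=\min(k,t-k)$ and $f_\omega=\sum_{k=0}^tb_k\omega^kM^kf$. Then
\[
 (I-\omega M)f_\omega=\sum_{k=1}^t(b_k-b_{k-1})\,\omega^kM^kf .
\]
Apply \eqref{eq:resolv} to $f_\omega$, square, and integrate over $\omega$. Since $\|M^kf\|_2$ is non-increasing, Parseval's identity gives
\[
 \frac{t^3}{12}\|M^tf\|_2^2\le\sum_kb_k^2\|M^kf\|_2^2\le16S^2t\,\|f\|_2^2 .
\]
Thus $\|M^t-\Pi\|_2\le14S/t$ and $\tcor\le28S$. The exponential bound follows from submultiplicativity.
\end{proof}

\section{The mixing time and entropy of the random Markov matrices}

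The approach to equilibrium from a single state is measured by the mixing time and the uniform mixing time,
\[
 \tmix=\min\Big\{t:\|M^t-\Pi\|_\infty\le\frac12\Big\},\qquad
 \tuni=\min\Big\{t:\max_{a,b}\Big|\frac{(M^t)_{ab}}{\pi_b}-1\Big|\le\frac12\Big\}.
\]
The first condition says that every row of $M^t$ is within $1/4$ of $\pi$ in total variation. Both distances are non-increasing in $t$, and $\tc\log2\le\tmix\le\tuni$.

\begin{theorem}\label{thm:mix}
Let $\Gamma$ be aperiodic. On the event $\cE$,
\[
 \tmix\le CT\log\log(T+2),\qquad \tuni\le CT\log(1/\pmin).
\]
\end{theorem}

\begin{proof}
The second bound follows from theorem \ref{thm:cor} and the inequality $|(M^t)_{ab}/\pi_b-1|\le\|M^t-\Pi\|_2/\pmin$.

For the first bound, start the chain at a fixed state $Y_0$. Let $0=\theta_0\le\theta_1\le\dots$ be independent of the chain, with independent increments of law $r^s/S$. Put $Y_k=X_{\theta_k}$. The sequence $(Y_k)$ is a Markov chain with matrix $K_1$. By \eqref{eq:good}, each row of $K_1$ is within $\eta^2/2$ of $\pi$ in total variation. The chain is thus close to equilibrium at the random time $\theta_k$. To replace this by a fixed time, we show that $Y_k$ carries little information about $\theta_k$.

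Given $(Y_k)$, the increments of $(\theta_k)$ are independent, and the increment belonging to a step $a\to b$ has law $\mu_{ab}/m_{ab}$. Let $H$ denote the Shannon entropy and put $H_k=H(\theta_k\,|\,Y_1,\dots,Y_k)$. Fix the values of $Y_1,\dots,Y_k$, and let $\Theta$ have the conditional law of $\theta_k$. For a pair $(a,b)$, let $\xi$ and $\xi'$ have the laws $\mu_{ab}/m_{ab}$ and $\mu_{ba}/m_{ba}$, with $\Theta,\xi,\xi'$ independent. Define the gain
\[
 g(a,b)=H(\Theta+\xi)-H(\Theta)\ge0 .
\]
If $(a,b)$ is good, then \eqref{eq:conv} gives $\Prob(\xi+\xi'=t)\ge1/(10S)$ for $S\le t<2S$. So the law of $\xi+\xi'$ contains a uniform distribution on $S$ points with weight $1/10$. By concavity of the entropy,
\[
 H(\Theta+\xi+\xi')\ge\tfrac1{10}\log S+\tfrac9{10}H(\Theta).
\]
The inequality of Kaimanovich and Vershik \cite{KV} for independent variables reads
\[
 H(\Theta+\xi+\xi')+H(\Theta)\le H(\Theta+\xi)+H(\Theta+\xi').
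\]
It is the data processing inequality $I(\xi;\Theta+\xi+\xi')\le I(\xi;\Theta+\xi)$ for the mutual information. For good pairs we conclude that
\[
 g(a,b)+g(b,a)\ge\tfrac1{10}\big(\log S-H(\Theta)\big).
\]
By symmetry, the set of pairs with $g(a,b)\ge\frac1{20}(\log S-H(\Theta))$ has measure at least $(1-\eta)/2$ under $\pi\otimes\pi$. The conditional law of $(Y_{k+1},Y_{k+2})$ is within $\eta^2$ of $\pi\otimes\pi$, so it gives this set probability at least $2/5$. The increment $\theta_{k+1}-\theta_k$ can only add entropy. Using $g\ge0$ and averaging, we get
\[
 H_{k+2}-H_k\ge\tfrac1{50}(\log S-H_k).
\]
Hence $\log S-H_k\le e^{-k/100}\log S$ for even $k$. A nonnegative integer variable of mean $m$ has entropy at most $1+\log(1+m)$, so $H(\theta_k)\le1+\log(kS)$. For even $k\ge2$ we arrive at
\begin{equation}\label{eq:info}
 I(\theta_k;Y_k)\le H(\theta_k)-H_k\le1+\log k+e^{-k/100}\log S .
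\end{equation}

Take $k=2\lceil50\log\log S\rceil$, so that the right side is at most $2+\log k$. Let $p$ be the law of $Y_k$. The set where $p_b>2\pi_b$ has $p$-probability at most $\eta^2$. The variable $\iota=\log[(M^{\theta_k})_{Y_0Y_k}/p_{Y_k}]$ has mean $I(\theta_k;Y_k)$ and satisfies $\E e^{-\iota}\le1$. Its positive part therefore has mean at most $3+\log k$. With $A=2e^{100(3+\log k)}$, Markov's inequality gives
\[
 \Prob\big((M^{\theta_k})_{Y_0Y_k}>A\pi_{Y_k}\big)\le\tfrac1{32},\qquad
 \Prob(\theta_k\le2kS)\ge\tfrac12 .
\]
So there is a fixed $t\le2kS$ at which the law of $X_t$ is the sum of a measure of mass at most $1/16$ and a measure of density at most $A$ with respect to $\pi$. After $j\,\tcor$ further steps, the total variation distance from $\pi$ is at most $1/16+2^{-j-1}A$. This is below $1/4$ for some $j\le C\log k$. Thus $\tmix\le2kS+CS\log k\le CT\log\log(T+2)$.
\end{proof}

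The same estimate connects $\tc$ with the entropy growth rate $h=-\sum_{i,j}\pi_iM_{ij}\log M_{ij}$. Up to the constant, one half of the relation $h\tc\sim1/2$ of \cite{Horvat} persists on arbitrary graphs.

\begin{corollary}\label{cor:entropy}
Let $\Gamma$ be aperiodic, $\beta\ge1$ and $\eps,\delta\ge d^{-\beta}$. There is $c_\beta>0$, depending only on $\beta$, with the following property. On $\cE$, if $h\ge d^{-\beta}$ and $d^{-\beta}\le\pi_a\le d^{-1/\beta}$ for all $a$, then
\[
 h\Big(\tc+\frac1{\log d}\Big)\ge c_\beta .
\]
\end{corollary}

\begin{proof}
Since $h\ge d^{-\beta}$, we may assume that $d$ is large in terms of $\beta$ and that $\tc\le d^\beta$. Then $L$ and $\log S$ are at most $C\beta\log d$. Start the chain from $\pi$, and let $k\ge2$ be even. From $H(X_t|X_0)\le ht$ we get
\[
 hkS\ge H(Y_k\,|\,\theta_k,Y_0)=H(Y_k|Y_0)-I(\theta_k;Y_k\,|\,Y_0).
\]
Given $Y_0$, the law of $Y_k$ has at least half of its mass in atoms of size at most $2d^{-1/\beta}$. So \eqref{eq:info} gives
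\[
 hkS\ge\frac{\log d}{2\beta}-2-\log k-e^{-k/100}\log S .
\]
Choosing $k$ large in terms of $\beta$ shows that $hT/\log d$ is bounded below by a positive function of $\beta$. Finally, $T\le C\beta\,(1+\tc\log d)$.
\end{proof}

\section{The slowest ensembles}

We now show that the logarithmic factors in \eqref{eq:main} are present in actual ensembles.

\begin{theorem}\label{thm:sharp}
Let $\eps=\delta=1/d$. For each of the following statements there is a sequence of irreducible aperiodic Markov matrices $P$ with $d\to\infty$, such that every matrix in the $\eps$-perturbation of $P$ has $L=O(\log d)$ and satisfies the statement:
\begin{align*}
 {\rm(i)}\quad&\tave\ge cT,\qquad \tave\ge cL'/\gamma,\qquad \tcor\ge cT;\\
 {\rm(ii)}\quad&\tmix\ge cT\,\frac{\log\log d}{(\log\log\log d)^2};\\
 {\rm(iii)}\quad&\tuni\ge cT\,\frac{\log d}{(\log\log d)^2}.
\end{align*}
\end{theorem}

In these examples $T$ and $1/\pmin$ are polynomial in $d$. So (ii) and (iii) match theorem \ref{thm:mix} apart from the denominators. By (ii), the inequality $\tmix\le C(1+\tc\log(1/\pmin))$ for reversible chains does not extend literally to smooth ensembles. By (iii), neither does any bound $\|M^t-\Pi\|_2\le d^{O(1)}|\nu|^t$.

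\begin{proof}[Proof of (i)]
Let $P$ be the de Bruijn chain on binary words of length $n$, which drops the first digit and appends a fair random digit. Then $d=2^n$, and all entries of $P^n$ equal $1/d$. The entries of $M^n$, and hence those of $\pi$, equal $(1+O(n/d))/d$. It follows that $|\nu|^n=O(n/d)$, so $|\nu|\le1/2+o(1)$. Thus $T$ and $L'/\gamma$ are $O(n)$. For $t<n$ the last digit of $X_0$ is still a digit of $X_t$, so $\tcor\ge n$. Only $O(\sqrt d)$ states can be reached within $n/2$ steps, so $\tave\ge n/2$.
\end{proof}

For (ii) and (iii) we build a chain that remembers the time modulo certain periods $q_j$. The memory of $q_j$ lasts as long as a random label keeps increasing. This can go on for a long time, but it cannot happen along a closed path, and so it produces no slowly decaying eigenvalue.

\begin{proof}[Proof of (ii) and (iii)]
Let $n$ be large.
\begin{itemize}
\item For (ii), take $J=\lfloor\sqrt n\rfloor$, distinct primes $q_1,\dots,q_J\in[n,2n]$, and $k=\lfloor\log n/(4\log\log n)\rfloor$.
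\item For (iii), take $J=1$, $q_1=2^n$, and $k=\lfloor n/(4\log n)\rfloor$.
\end{itemize}
In both cases put
\[
 Q=q_1\cdots q_J\le2^n,\qquad \ell=2^{3n},\qquad p=2^{-5n},\qquad \varrho=\frac{2\log k}{n}.
\]

\emph{The construction.} The base chain $B$ has a state $*$ and the states $(x,i)$, with label $x\in\{1,\dots,n\}^J$ and age $1\le i\le n$. From any state it makes a renewal with probability $\varrho$, which means that it moves to $(x',1)$ with $x'$ uniformly random. Otherwise it moves by $(x,i)\to(x,i+1)$ for $i<n$, by $(x,n)\to*$, or by $*\to*$. It has $2^{o(n)}$ states, and all rows of $B^n$ are equal, with entries at least $2^{-o(n)}$.

We say that an edge of $B$ \emph{keeps} the index $j$ if it has the form $(x,i)\to(x,i+1)$, or the form $(x,i)\to(x',1)$ with $x'_j>x_j$. Along such an edge the pair $(x_j,i)$ increases lexicographically. A path of edges that keep $j$ therefore has length less than $n^2$. Let $Q_e$ be the product of the $q_j$ over the indices kept by the edge $e$.

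To obtain $P$, replace each base state by a directed cycle of length $Q$, and each base edge $e$ by a series of $\ell$ directed cycles of length $Q_e$. Positions on a cycle are numbered from $0$, and the chain advances deterministically up to the last position. From there it either returns to position $0$ or leaves for position $0$ of another cycle.
\begin{itemize}
\item From the cycle of a base state $y$, it leaves for the first cycle of the edge $(y,y')$ with probability $pB_{yy'}$.
\item From a cycle of the edge $(y,y')$, it leaves with probability $1/2$ for the next cycle of the series. After the last one comes the cycle of $y'$.
\end{itemize}
The chain is irreducible, it has loops, and $2^{3n}\le d\le2^{5n}$.

A perturbed matrix $M$ has the same structure, with all probabilities changed by factors $1+O(1/d)$. Let $p_y$ be its probability of leaving the cycle of $y$, and let $\tilde B$ be its base chain. Each base edge has stationary frequency at least $2^{-o(n)}$ under $\tilde B$, and a base step takes a mean time $O(Q/p)$. Hence $\pmin\ge2^{-7n}$.

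\emph{The eigenvalues.} Let $\zeta=z^Q$ with $|\zeta|\le1+p/4$. A solution of $f=zMf$ is determined by its values at position $0$ of the cycles of the base states. These values form a fixed vector of the matrix
\[
 A_{yy'}(z)=\phi_y\,\tilde B_{yy'}\,\psi_{yy'},\qquad \phi_y=\frac{p_y\zeta}{1-(1-p_y)\zeta}.
\]
Here $\psi_e$ is a product of $\ell$ factors $(1-s)z^{Q_e}/(1-sz^{Q_e})$, each with some $s=1/2+O(1/d)$. We have $|\psi_e|\le1+O(\ell p)$ and $|\phi_y|\le4/3+o(1)$, so $\|A\|_\infty\le3/2$. We show that $I-A(z)$ is invertible unless $z=1$.

If $|1-\zeta|\ge3p$, then $|\phi_y|\le1/2+o(1)$ and $\|A\|_\infty<1$. Otherwise write $z=\omega\zeta^{1/Q}$, with the principal root and $\omega^Q=1$. Then $z^{Q_e}=\omega^{Q_e}(1+O(p))$.

Suppose that $\omega\ne1$. Its order shares a prime factor with some $q_j$. If $e$ does not keep $j$, then $\omega^{Q_e}\ne1$, and so $|1-\omega^{Q_e}|\ge4/Q$. Each factor of $\psi_e$ then has modulus at most $1-c/Q^2$, which gives $|\psi_e|\le\exp(-c2^n)$. The part $A_0$ of $A$ on the edges that keep $j$ satisfies $A_0^{n^2}=0$. Hence $\|(I-A_0)^{-1}\|_\infty\le2^{n^2}$, and $I-A$ is invertible.

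Suppose that $\omega=1$. Then $\|A-\phi B\|_\infty=O(4^{-n})$, where $\phi=p\zeta/(1-(1-p)\zeta)$. For $p/4\le|1-\zeta|\le3p$ we have $|1-\phi|\ge1/20$, so
\[
 (I-\phi B)^{-1}=\sum_{i<n}\phi^iB^i+\frac{\phi^nB^n}{1-\phi}
\]
has norm $O((3/2)^n)$. All convex combinations of $I-A$ and $I-\phi B$ are therefore invertible for these $\zeta$. By the argument principle, $\det(I-A)$ has as many zeros in the disc $|1-\zeta|<p/4$ as $\det(I-\phi B)=1-\phi$. That is one zero, and it is $z=1$.

We conclude that $\tc\le5Q/p$. Hence $L=O(n)$ and $T\le CnQ/p$.

\emph{The slow relaxation.} Put
\[
 N=\Big\lfloor\frac{k}{100\varrho}\Big\rfloor,\qquad
 t=\Big\lfloor\frac{NQ}{200p}\Big\rfloor\ge cT\,\frac{k}{\log k}.
\]
Start at position $0$ of the cycle of $(x,1)$, where $x=(1,\dots,1)$. Let $G_j$ be the set of states that lie on a cycle of length divisible by $q_j$, at a position congruent to $t$ modulo $q_j$. Since $\pi$ is constant along each cycle, $\pi(G_j)\le1/q_j$. If all base edges entered up to time $t$ keep $j$, then $X_t\in G_j$.

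Given the base path, the expected number of base edges entered by time $t$ is at most $2pt/Q\le N/100$. So with conditional probability at least $0.99$ this number is at most $N$. As $N\le n^2$, the probabilities of base paths of length $N$ under $\tilde B$ and $B$ agree up to a factor $1+o(1)$.

Under $B$, such a path has at most $k$ renewals with probability at least $0.99$. It visits $*$ with probability at most $(1+N\varrho)(1-\varrho)^n\le(1+k)/k^2=o(1)$. Condition on renewal times for which there are at most $k$ renewals and no visit to $*$. The events that the whole path keeps $j$ are then independent for different $j$, and each has probability at least
\[
 \binom{n-1}{k}n^{-k}\ge(2k)^{-k}.
\]

In case (ii) this is at least $n^{-1/4}$, so some index is kept with conditional probability $1-o(1)$. Thus $X_t\in\bigcup_jG_j$ with probability at least $0.9$, while $\pi(\bigcup_jG_j)\le n^{-1/2}$. Hence $\tmix>t$.

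In case (iii) it is at least $e^{-n/4}$. Thus $\Prob(X_t\in G_1)\ge e^{-n/4}/2$, while $\pi(G_1)\le2^{-n}$. Hence $\tuni>t$.

Since $n$ is of order $\log d$, inserting the values of $k$ gives both statements.
\end{proof}

\section{Conclusions}

On any strongly connected aperiodic graph, a Markov matrix with smoothly random weights relaxes, with high probability, on the time scale given by its second largest eigenvalue, up to logarithmic factors. When the noise level, the stationary probabilities and $\tc$ are polynomial in $d$, and $\tc\ge1$, the largest possible factor is $\log d$ for time averages and correlations. It is $\log d\,(\log\log d)^{1-o(1)}$ for mixing in total variation, and $(\log d)^{2-o(1)}$ for uniform mixing. The known examples in which the spectrum is wrong by a power of $d$ are thus destroyed by a polynomially small random change of their existing transition probabilities.

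The method needs separate randomness for each transition. It does not cover families with few parameters, such as many-body systems with random local rates. We have not determined the best constant in corollary \ref{cor:entropy}, nor whether $\tc$ is needed inside the logarithm in \eqref{eq:T}.

\begin{thebibliography}{99}

\bibitem{LP} Levin D A and Peres Y 2017 \emph{Markov Chains and Mixing Times} 2nd edn (Providence, RI: American Mathematical Society)

\bibitem{Jerison} Jerison D 2013 General mixing time bounds for finite Markov chains via the absolute spectral gap, arXiv:1310.8021

\bibitem{MS} Mehta J C and Schulman L J 2020 Edge expansion and spectral gap of nonnegative matrices \emph{Proc. ACM--SIAM Symp. on Discrete Algorithms}, arXiv:1909.12497

\bibitem{MoriShirai} Mori T and Shirai T 2020 Resolving a discrepancy between Liouvillian gap and relaxation time in boundary-dissipated quantum many-body systems \emph{Phys. Rev. Lett.} \textbf{125} 230604

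\bibitem{Horvat} Horvat M 2008 The ensemble of random Markov matrices, arXiv:0812.0567

\bibitem{Chafai} Chafa\"{\i} D 2010 The Dirichlet Markov ensemble \emph{J. Multivariate Anal.} \textbf{101} 555

\bibitem{BCC} Bordenave C, Caputo P and Chafa\"{\i} D 2012 Circular law theorem for random Markov matrices \emph{Probab. Theory Related Fields} \textbf{152} 751

\bibitem{Fill} Fill J A 1991 Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process \emph{Ann. Appl. Probab.} \textbf{1} 62

\bibitem{Paulin} Paulin D 2015 Concentration inequalities for Markov chains by Marton couplings and spectral methods \emph{Electron. J. Probab.} \textbf{20} no 79

\bibitem{Chatterjee} Chatterjee S 2023 Spectral gap of nonreversible Markov chains, arXiv:2310.10876

\bibitem{Parzanchevski} Parzanchevski O 2018 Ramanujan graphs and digraphs, arXiv:1804.08028

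\bibitem{CosteZhu} Coste S and Zhu Y 2026 The spectral edge of sparse directed Erd\H{o}s--R\'enyi graphs, arXiv:2609.18369

\bibitem{BordenaveZhu} Bordenave C and Zhu Y 2026 A second eigenvalue lower bound for the directed configuration model, arXiv:2611.07104

\bibitem{BGKS} Banks J, Garza-Vargas J, Kulkarni A and Srivastava N 2023 Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time \emph{Found. Comput. Math.} \textbf{23} 1959

\bibitem{SSZ} Shah R, Srivastava N and Zeng E 2024 Sparse pseudospectral shattering, arXiv:2411.19926

\bibitem{AM} Aizenman M and Molchanov S 1993 Localization at large disorder and at extreme energies: an elementary derivation \emph{Commun. Math. Phys.} \textbf{157} 245

\bibitem{ALW} Aldous D, Lov\'asz L and Winkler P 1997 Mixing times for uniformly ergodic Markov chains \emph{Stochastic Process. Appl.} \textbf{71} 165

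\bibitem{Wei} Wei D 2021 Diffusion and mixing in fluid flow via the resolvent estimate \emph{Sci. China Math.} \textbf{64} 507

\bibitem{KV} Kaimanovich V A and Vershik A M 1983 Random walks on discrete groups: boundary and entropy \emph{Ann. Probab.} \textbf{11} 457

\end{thebibliography}

\end{document}
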